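\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hm}{\widehat{m}_n}
\newcommand{\tm}{\widetilde{m}}
\allowdisplaybreaks

\title{A Necessary and Sufficient Condition and Minimax Rates for the $k$-Nearest Neighbor Regressor under Complex Survey Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the survey-weighted $k$-nearest neighbor regressor is consistent under a possibly informative sampling design of expected size $n$. For normalized, uniformly integrable weights, it is consistent for every distribution with bounded response and every arrangement of the units on the frame if and only if $k\to\infty$, $k/n\to0$, and the design consistently estimates all frequency tables with $\lceil n/k\rceil$ cells. For a Lipschitz regression function of $d$ covariates and comparable inclusion probabilities, we bound the risk by a multiple of $D/k+(k/n)^{2/\max(d,2)}$, where $D$ is a design effect for means of bounded variables. The resulting rate is minimax in both $n$ and $D$. These results strengthen a theorem of Hasler (2026) and apply to cluster, multistage, proportional to size, and systematic sampling.
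\end{abstract}

\section{Introduction}

The $k$-nearest neighbor ($k$-NN) regressor estimates a conditional mean by averaging the responses of the $k$ observations closest to the point of interest. Its behavior for independent and identically distributed (i.i.d.) data is well understood. \citet{stone} proved that it is consistent for every distribution as soon as $k\to\infty$ and $k/n\to0$. Rates of convergence can be found in \citet{gkkw} and \citet{bd}.

Survey data are selected from a finite population, with unequal probabilities and with dependence between units. The selection may also be informative, that is, related to the response. The closest work to ours is \citet{hasler}, who adapts the approach of \citet{te} for regression trees to the survey-weighted $k$-NN regressor. The main result of that paper bounds the mean squared error by $O(1/k+k/n)$ if $d=1$ and by $O\{1/k+(k/n)^{2/d}\}$ if $d\ge2$, under eleven conditions. The design must be non-informative, with inclusion probabilities bounded away from zero and nearly uncorrelated membership indicators. Two further conditions concern the random neighborhoods themselves. Cluster sampling and systematic sampling are left as open problems.

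Other methods have been studied under stronger dependence. \citet{ws} prove consistency of survey-weighted pseudo-posteriors with arbitrary dependence inside blocks of bounded size, and illustrate that sorting the population can destroy consistency. \citet{zmk} prove consistency of distributional random forests for one-stage and two-stage designs. \citet{shimizu} studies kernel regression in a model-based framework with growing clusters. Outside survey sampling, \citet{shs} show that a law of large numbers is enough for the consistency of suitably tuned support vector machines. These works give sufficient conditions. We know of no necessary and sufficient condition for the survey-weighted $k$-NN regressor, and of no minimax rate for it in terms of the design.

This paper provides both. Our results are as follows.
\begin{enumerate}[(i)]
\item For uniformly integrable weights, we characterize the designs and the sequences $k$ for which the regressor is universally consistent (Proposition~\ref{p:iff}). Exactly one condition must be added to those of Stone.
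\item We give finite-sample risk bounds in which the dependence between units enters only through the variance of weighted means (Propositions~\ref{p:rate} and~\ref{p:mass}). They yield Hasler's rate without five of the eleven conditions, and with two others weakened. For $d=1$, they improve the pointwise rate from $n^{-1/2}$ to $n^{-2/3}$ at almost every point.
\item We show that no estimator has a better integrated risk over designs with a given design effect, up to a constant (Proposition~\ref{p:lower}).
\item We treat the two open cases. With clusters of size $b$, universal consistency holds if and only if $k/b\to\infty$ and $k/n\to0$. With systematic sampling it never holds, but Hasler's rate is attained when the frame is sorted by an auxiliary variable and the sampling fraction does not vanish.
\end{enumerate}

Section~\ref{s:not} sets up the framework and Section~\ref{s:est} defines the estimators. We discuss the conditions in Section~\ref{s:cond} and prove the main results in Section~\ref{s:main}, using technical results from the Appendix. Section~\ref{s:ex} applies them to specific designs, and Section~\ref{s:end} concludes.

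\section{Context and Notation}\label{s:not}

The population is $U=\{1,\dots,N\}$. The pairs $(X_i,Y_i)$, $i\in U$, are i.i.d.\ with law $P$ on $\R^d\times\R$. We write $\mu$ for the law of $X$, $m(x)=\E(Y\mid X=x)$, and $\bar d=\max(d,2)$. Let $\F$ be the $\sigma$-field generated by the population data and by everything else that is fixed before selection. The design is the conditional law of the sample $S\subseteq U$ given $\F$. It may depend on the $X_i$ and the $Y_i$ in any way.

We write $\E_p$ for the expectation given $\F$, $\E_\xi$ for the expectation over $\F$, and $\E=\E_\xi\E_p$. The inclusion probabilities are $\pi_i>0$ and $\pi_{ij}$. The expected sample size $n=\sum_i\pi_i$ is nonrandom, but $|S|$ may be random. Limits are taken along a sequence of populations and designs indexed by $v$, as in \citet{if}, with $P$ fixed. The index $v$ is suppressed. The risk of an estimator $\widehat m$ is
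\[
\Risk(\widehat m)=\E\int\{\widehat m(x)-m(x)\}^2\,\mu(dx),
\]
and $\widehat m$ is \emph{consistent} if $\Risk(\widehat m)\to0$.

Each sampled unit has a weight $w_i>0$, which may depend on $\F$ and $S$. The main examples are the Horvitz--Thompson weights $w_i=1/(N\pi_i)$ and the H\'ajek weights, which are the same weights rescaled to sum to one. For $a\in\R^N$, let
\[
\hP a=\sum_{i\in S}w_ia_i,\qquad P_Na=\frac1N\sum_{i\in U}a_i,\qquad \nu_N=\hP-P_N .
\]
We identify a function $g(x,y)$ with the vector of its values $g(X_i,Y_i)$, and a subset of $U$ with its indicator. For functions we also use $Pg=\int g\,dP$ and $\nu=\hP-P$.

Consistency will be governed by the largest error made in estimating a frequency table with $J$ cells,
\[
\Gamma(J)=\E_\xi\max_{C_1,\dots,C_J}\E_p\sum_{j=1}^J|\nu_N(C_j)| .
\]
The maximum is over partitions of $U$, and empty cells are allowed. Rates will be governed by
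\[
D=\frac nN+n\,\E_\xi\max_{\|a\|_\infty\le1}\E_p(\nu_Na)^2,\qquad
D^*=\frac nN+n\,\E_\xi\max_{P_Na^2\le1}\E_p(\nu_Na)^2,
\]
and by $\delta=\sup_{|g|\le1}\E(\nu g)^2$, where $g$ ranges over nonrandom measurable functions. The numbers $D$ and $D^*$ are worst-case design effects. Both are close to one for simple random sampling without replacement (srswor). Horvitz--Thompson weights satisfy $\E_p\nu_Na=0$, so for these weights
\begin{equation}\label{e:order}
n\delta\le D\le D^* .
\end{equation}

To state a necessary condition, we must separate the design from its relation to the data. A \emph{frame design} is a nonrandom law on the nonempty subsets of $N$ positions, together with weights that depend only on the selected subset and sum to one. A \emph{listing} places the $N$ units in the $N$ positions by a permutation, which may depend on the population and on auxiliary randomness. The positions are then sampled independently of the population and of the listing. This gives a design in the sense above, and $\Gamma(J)$ does not depend on the listing. We call an estimator \emph{universally consistent} under a sequence of frame designs if it is consistent for every $P$ with bounded $Y$ and every sequence of listings.

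\section{$k$-Nearest Neighbors Estimators}\label{s:est}

Following \citet{stone}, we let tied observations share the last places in a neighborhood. A \emph{ball} centered at $x$ will mean a function
\[
\phi(z)=\one\{\|z-x\|<r\}+\theta\,\one\{\|z-x\|=r\},\qquad r\in[0,\infty],\quad\theta\in[0,1].
\]
Any two balls with the same center are ordered pointwise. For a finite measure $Q$ on $\R^d$ and $t>0$, the \emph{ball of $Q$-mass $t$} is the smallest ball $\phi$ with $Q\phi=t$. If $Q(\R^d)<t$, it is the constant $1$. For any ball $\phi'$ with the same center,
\begin{equation}\label{e:nest}
Q\phi'\ge t\ \Rightarrow\ \phi\le\phi',\qquad\qquad Q\phi'<t\ \Rightarrow\ \phi'\le\phi .
\end{equation}
We denote by $\phi_{x,t}$ the ball of $\mu$-mass $t$ centered at $x$, and by $r_t(x)$ its radius.

Let $k\ge1$ be an integer, and let $\psi_x$ be the ball at $x$ of mass $k$ for the counting measure of the points $X_i$, $i\in S$. The sample $k$-NN estimator is
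\begin{equation}\label{e:est}
\hm(x)=\frac{\hP(y\psi_x)}{\hP\psi_x}=\frac{\sum_{i\in S}w_i\psi_x(X_i)Y_i}{\sum_{i\in S}w_i\psi_x(X_i)},
\end{equation}
with $0/0=0$. Horvitz--Thompson and H\'ajek weights give the same estimator. In the absence of ties, it is the estimator of \citet{hasler}.

We also consider a variant $\tm_\tau$, for $0<\tau\le1$. It is defined by \eqref{e:est} with $\psi_x$ replaced by the ball of mass $\tau$ for the measure that gives weight $w_i$ to $X_i$. It adds neighbors until they represent a fraction $\tau$ of the population. If all weights equal $1/n$, then $\tm_{k/n}=\hm$.

The proofs rest on two ideas. The first is to compare $\psi_x$ with balls that do not depend on the sample, in the spirit of \citet{my}. Since balls are nested, this requires no conditioning on the neighborhoods. The second is that a unit lies in few neighborhoods, by Stone's cone lemma. A design that estimates global quantities well therefore cannot make large errors in many neighborhoods at once. For the rates, we quantify this with the little Grothendieck inequality.

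\section{Conditions}\label{s:cond}

Call a sampled unit \emph{heavy} at level $A$ if $nw_i>A$, and \emph{light} otherwise. Let $u(A)=\E\sum_{i\in S}w_i\one\{nw_i>A\}$ be the expected weight of the heavy units. The first four conditions below are used for consistency, and the last two only for rates.
\begin{enumerate}[({A}1):]
\item $|Y|\le M$ almost surely, for a constant $M>0$.
\item $\lim_{A\to\infty}\limsup_{v\to\infty}u(A)=0$.
\item $k\to\infty$ and $k/n\to0$.
\item $\Gamma(\lceil n/k\rceil)\to0$.
\item The support of $\mu$ has diameter at most $R$, and $m$ is $L$-Lipschitz on it.
\item The weights are $w_i=1/(N\pi_i)$, and $\kappa^{-1}\le N\pi_i/n\le\kappa$ for all $i$ and a constant $\kappa\ge1$.
\end{enumerate}

Condition (A2) is uniform integrability of the weights. It allows unbounded weights and follows from (A6). Condition (A4) asks the design to be accurate at the resolution of the estimator, since about $n/k$ neighborhoods fill the sample. No condition restricts the sampling fraction. The next lemma verifies (A4) and bounds $D^*$ for many designs. Its hypothesis is a one-sided version of the block condition of \citet{ws}, with a bound on the number of selected units in place of the block size.

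\begin{lemma}\label{l:groups}
Suppose that $U$ has an $\F$-measurable partition into groups such that at most $b$ units are selected in each group, and $\pi_{ij}\le(1+c_0/n)\pi_i\pi_j$ whenever $i$ and $j$ are in different groups. Here $b\ge1$ and $c_0\ge0$ are nonrandom and may depend on $v$. With Horvitz--Thompson weights,
\[
\Gamma(J)\le2u(A)+\{2J(Ab+c_0)/n\}^{1/2}\qquad\text{for all }A>0 .
\]
Hence (A4) follows from (A2), (A3), and $k/(b+c_0)\to\infty$. Under (A6), we have $D^*\le1+2(\kappa b+c_0)$.
\end{lemma}

\begin{proof}
Let $H=\{i\in U:N\pi_i/n<1/A\}$, and let $a\ge0$ vanish on $H$. Applying the Cauchy--Schwarz inequality within groups and the hypothesis between groups gives
\[
N^2\E_p(\nu_Na)^2\le b\sum_{i\in U}\frac{a_i^2}{\pi_i}+\frac{c_0}n\Big(\sum_{i\in U}a_i\Big)^2\le N^2\,\frac{Ab+c_0}{n}\,P_Na^2 .
\]
Splitting into positive and negative parts, we get $\E_p(\nu_Na)^2\le2(Ab+c_0)P_Na^2/n$ for every $a$ that vanishes on $H$. Under (A6), $H$ is empty for $A=\kappa$, and the bound on $D^*$ follows. For $\Gamma(J)$, apply the inequality to the indicators of $C_j\setminus H$ and use the Cauchy--Schwarz inequality over $j$. The units of $H$ contribute at most $\E(\hP+P_N)(H)=2u(A)$.
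\end{proof}

We now compare with Conditions (C1) to (C11) of \citet{hasler}. Conditions (C1) and (C2), with the standing assumption of bounded support, are (A1) and (A5). Conditions (C10) and (C11) are (A3). Condition (C7), $\pi_i\ge\lambda>0$, gives (A6) with $\kappa=1/\lambda$. Condition (C8), $\max_{i\ne j}|\pi_{ij}/(\pi_i\pi_j)-1|=O(1/n)$, read with a nonrandom constant, gives the hypothesis of Lemma~\ref{l:groups} with $b=1$ and bounded $c_0$. In that setting, therefore, (A1) to (A6) hold and $D\le D^*=O(1)$. We do not assume (C3), (C4), (C5), (C6), or (C9).

The removal of (C9) matters. That condition requires $\Pr(i,j\in S\mid\F,Q_n)=\pi_{ij}+O(1/n)$ uniformly in $i$ and $j$, where $Q_n$ is the partition of the covariate space into regions with the same $k$ sample neighbors. Suppose that $d=1$, $\mu$ has no atoms, $|S|=n$, and $2k\le n$. The cut points of $Q_n$ are the midpoints of the $j$th and $(j+k)$th smallest sampled values, for $j\le n-k$, and these pairs cover the sample. Almost surely, distinct pairs of population units have distinct midpoints, so $Q_n$ and $\F$ determine $S$. For an unsampled unit, (C9) then requires $\pi_i=O(1/n)$, which contradicts (C7).

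\section{Consistency and Rate of Convergence}\label{s:main}

Throughout, $\gamma\ge1$ is the constant of Lemma~\ref{l:geo} in the Appendix. It depends only on $d$.

\begin{proposition}\label{p:iff}
\begin{enumerate}[(a)]
\item Under (A1) to (A4), the estimator $\hm$ is consistent.
\item Under a sequence of frame designs that satisfies (A2), the estimator $\hm$ is universally consistent if and only if
\[
k\to\infty,\qquad k/n\to0,\qquad\text{and}\qquad\Gamma(\lceil n/k\rceil)\to0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Sufficiency in (b) follows from (a), and necessity is Proposition~\ref{p:nec} in the Appendix. We prove (a). Let $x$ be drawn from $\mu$, independently of everything else, and include it in all probabilities. Put $\tau=k/n$ and fix $\eta\in(0,1)$ and $A\ge1$. Let
\[
t_j=\eta(1+\eta)^j\tau,\qquad\phi_j=\phi_{x,t_j},\qquad j=0,\dots,q,
\]
where $q$ is the first index with $t_q\ge2A\tau$. This index does not depend on $v$, and $t_q\le1$ for large $v$. Let $g=y+M$. By Lemma~\ref{l:local} and Lemma~\ref{l:geo}(c), for each $j$,
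\begin{equation}\label{e:grid}
\hP\phi_j/t_j\to1\qquad\text{and}\qquad\hP(g\phi_j)/t_j\to m(x)+M\qquad\text{in probability.}
\end{equation}

Lemma~\ref{l:geo}(a) gives $\E\sum_{i\in S}\phi_0(X_i)\le\gamma t_0n=\gamma\eta k$. By Markov's inequality and \eqref{e:nest}, we have $\phi_0\le\psi_x$ with probability at least $1-\gamma\eta$.

By the same lemma, the contribution of the heavy units to $\hP\phi_q$ has expectation at most $\gamma t_qu(A)$. With probability at least $1-4\gamma u(A)-o(1)$, this contribution is at most $t_q/4$ and $\hP\phi_q\ge3t_q/4$. The light units then contribute at least $t_q/2\ge Ak/n$. Their weights are at most $A/n$, so $\sum_{i\in S}\phi_q(X_i)\ge k$ and $\psi_x\le\phi_q$.

When $\phi_0\le\psi_x\le\phi_q$, some $j<q$ satisfies $\phi_j\le\psi_x\le\phi_{j+1}$. Since $g\ge0$, and provided $\hP\phi_0>0$,
\[
\frac{\hP(g\phi_j)}{\hP\phi_{j+1}}\le\hm(x)+M\le\frac{\hP(g\phi_{j+1})}{\hP\phi_j}.
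\]
By \eqref{e:grid}, the two bounds tend in probability to $(1+\eta)^{\mp1}\{m(x)+M\}$, for each of the finitely many $j$. Hence
\[
\limsup_v\Pr\{|\hm(x)-m(x)|>3M\eta\}\le\gamma\eta+4\gamma\limsup_vu(A).
\]
Let $A\to\infty$ and then $\eta\to0$. As $|\hm-m|\le2M$, we obtain $\Risk(\hm)\to0$.
\end{proof}

\begin{corollary}\label{c:exists}
Consider frame designs that satisfy (A2), with $n\to\infty$. Some sequence $k$ makes $\hm$ universally consistent if and only if $\Gamma(2)\to0$.
\end{corollary}

\begin{proof}
For $J\ge2$ we have $\Gamma(2)\le\Gamma(J)\le J\,\Gamma(2)$. The first inequality gives necessity. If $\Gamma(2)\to0$, the second shows that $k=\lceil n\max\{\Gamma(2),1/n\}^{1/2}\rceil$ satisfies (A3) and (A4).
\end{proof}

Thus a design supports $k$-NN regression exactly when it estimates population proportions consistently, uniformly over subpopulations. We turn to rates. The bound of \citet{hasler} is written at a point $x$, but is derived from an integrated bound of \citet{bd}. We give both forms.

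\begin{proposition}\label{p:rate}
Suppose that (A1), (A5), and (A6) hold, and that $k\le n/(2\kappa)$. Then
\begin{equation}\label{e:int}
\Risk(\hm)\le200\,\gamma\kappa^7M^2\,\frac Dk+27L^2R^2\Big(\frac{2\kappa k}n\Big)^{2/\bar d}.
\end{equation}
Moreover, for every $x$ in the support of $\mu$,
\begin{equation}\label{e:pt}
\E\{\hm(x)-m(x)\}^2\le80\,\kappa^7M^2\,\frac{D^*}k+3L^2\,r_{2\kappa k/n}(x)^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $\tau=k/n$, $t=2\kappa\tau\le1$, and $c_i=N\pi_i/n$. Then $P_Nc=1$ and $w_ic_i=1/n$. Thus $\psi_x$ is the ball of mass $\tau$ for the measure that gives weight $w_ic_i$ to $X_i$, $i\in S$. Let $\chi_x$ be the ball of mass $\tau$ for the measure that gives weight $c_i/N$ to $X_i$, $i\in U$. It satisfies $\tau/\kappa\le P_N\chi_x\le\kappa\tau$. Like \citet{te} and \citet{hasler}, we pass through a hypothetical estimator,
\[
m^*(x)=P_N(y\chi_x)/P_N\chi_x .
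\]
Here it is $\F$-measurable, so it does not depend on the sample.

Let $G_x=\{P_N\phi_{x,t}\ge\kappa\tau\}\in\F$. By Chebyshev's inequality, $\Pr(G_x^c)\le2/(N\tau)$. On $G_x$ we have $P_N(c\,\phi_{x,t})\ge\tau$, and hence $\chi_x\le\phi_{x,t}$. With $\varepsilon_i=Y_i-m(X_i)$, it follows that, on $G_x$,
\begin{equation}\label{e:three}
|\hm(x)-m(x)|\le|\hm(x)-m^*(x)|+\frac\kappa\tau|P_N(\varepsilon\chi_x)|+L\,r_t(x).
\end{equation}

\emph{First term.} By Lemma~\ref{l:comp}, $\one_{G_x}\tau|\hm(x)-m^*(x)|\le|\nu_Nf_x|+|\nu_Nf'_x|$, where
\[
f_x=\one_{G_x}\kappa\{y-m^*(x)\}\chi_x,\qquad f'_x=\one_{G_x}2M\kappa^2c\,\chi_x .
\]
Both vectors are $\F$-measurable, and are bounded in absolute value by $2M\kappa^3\one_{G_x}\chi_x\le2M\kappa^3\phi_{x,t}$. Apply Lemma~\ref{l:groth} to $\nu_N$ given $\F$, and use Lemma~\ref{l:geo}(a). This gives
\[
\int\E\big[\one_{G_x}\{\hm(x)-m^*(x)\}^2\big]\mu(dx)\le\frac4{\tau^2}\cdot\frac\pi2\cdot\frac Dn\cdot4M^2\kappa^6\gamma t=16\pi\gamma\kappa^7M^2\frac Dk .
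\]
At a fixed $x$, both $P_Nf_x^2$ and $P_Nf_x'^2$ are at most $4M^2\kappa^7\tau$. By the definition of $D^*$, the integrand is therefore at most $16\kappa^7M^2D^*/k$.

\emph{Second term.} Order the population by distance to $x$, breaking ties by index. On $G_x$ we can write $\chi_x=\phi_{x,t}\chi'$ for another ball $\chi'$ centered at $x$. The values of $\chi'$ lie in $[0,1]$ and are nonincreasing along this order. Summation by parts gives
\[
\one_{G_x}|P_N(\varepsilon\chi_x)|\le\frac1N\max_{l\le N}\Big|\sum_{j\le l}\varepsilon_{(j)}\phi_{x,t}(X_{(j)})\Big| .
\]
The right-hand side does not involve the design. Given $X_1,\dots,X_N$, the $\varepsilon_{(j)}$ are independent and centered, with variance at most $M^2$. By Doob's inequality, the right-hand side has second moment at most $4M^2t/N$. The second term of \eqref{e:three}, restricted to $G_x$, thus has second moment at most $8\kappa^3M^2/(N\tau)$.

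The event $G_x^c$ contributes at most $8M^2/(N\tau)$ to the mean squared error. Also $1/(N\tau)=(n/N)/k\le D/k$. Squaring \eqref{e:three} and adding the bounds gives \eqref{e:pt}. Integrating and using Lemma~\ref{l:geo}(b) gives \eqref{e:int}, because $48\pi+24+8\le200$.
\end{proof}

For the variant $\tm_\tau$, no condition on the weights is needed, and $\delta$ takes the place of $D/n$.

\begin{proposition}\label{p:mass}
Suppose that (A1) holds. For any design and any weights, $\tm_\tau$ is consistent if $\tau\to0$ and $\delta/\tau\to0$. If (A5) also holds, then for all $0<\tau\le1$,
\[
\Risk(\tm_\tau)\le16\pi\gamma M^2\,\frac\delta\tau+18L^2R^2\tau^{2/\bar d}.
\]
\end{proposition}

\begin{proof}
Let $m_\tau(x)=\mu(m\phi_{x,\tau})/\tau$. Lemma~\ref{l:comp}, with $Q=P$, gives
\[
\tau|\tm_\tau(x)-m_\tau(x)|\le\big|\nu\big(\{y-m_\tau(x)\}\phi_{x,\tau}\big)\big|+|\nu(2M\phi_{x,\tau})| .
\]
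Both functions on the right are nonrandom and are bounded by $2M\phi_{x,\tau}$ on $\R^d\times[-M,M]$. Lemmas~\ref{l:groth} and~\ref{l:geo}(a) yield $\E\int(\tm_\tau-m_\tau)^2d\mu\le8\pi\gamma M^2\delta/\tau$. By Lemma~\ref{l:geo}(c) and boundedness, $\int(m_\tau-m)^2d\mu\to0$ as $\tau\to0$. Under (A5) we have $|m_\tau-m|\le Lr_\tau$, so this integral is at most $9L^2R^2\tau^{2/\bar d}$ by Lemma~\ref{l:geo}(b). The risk is at most twice the sum of the two integrals.
\end{proof}

This proof does not use the independence of the population units. Proposition~\ref{p:mass} therefore also holds for superpopulation models with cluster effects or spatial correlation, which enter only through $\delta$. We next show that the bounds cannot be improved.

\begin{proposition}\label{p:lower}
Let $2\le D_0\le n\le N/2$. There are a sampling rule with $\pi_i=n/N$ for all $i$ and a finite family of laws $P$ with the following properties. Each law satisfies (A1) and (A5) with $M=L=1$ and $R=\sqrt d$, and gives $D\le D_0$ for the Horvitz--Thompson weights. Every estimator $\widehat m$ based on $S$ and $(X_i,Y_i)_{i\in S}$ satisfies
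\[
\max_P\Risk(\widehat m)\ge\frac1{32}\Big(\frac{D_0}n\Big)^{2/(\bar d+2)} .
\]
The estimator may depend on the sampling rule.
\end{proposition}

\begin{proof}
We use a hypercube of laws, as in Assouad's method \citep[Chapter~2]{tsy}. Take distinct nonzero points $z_1,\dots,z_J$ and numbers $q\le1/J$ and $h\le1$, to be chosen below. For $\theta\in\{-1,1\}^J$, define $P_\theta$ as follows. With probability $q$ for each $j$, $X=z_j$ and $Y\in\{-1,1\}$ has mean $h\theta_j$. With the remaining probability, $(X,Y)=(0,0)$.

Let $f=n/N$. The design first draws independent fair signs $\sigma_1,\dots,\sigma_J$, which are not reported. It then selects the units independently, with probability $f(1+h\sigma_jY_i)$ if $X_i=z_j$ and with probability $f$ if $X_i=0$. This rule does not involve $\theta$. It gives $\pi_i=f$ and, for $i\ne l$,
\[
\pi_{il}/f^2-1=h^2Y_iY_l\one\{X_i=X_l\}.
\]
Let $N_j$ be the number of units at $z_j$. For $\|a\|_\infty\le1$,
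\[
\E_p(\nu_Na)^2\le\frac1n-\frac1N+\frac{h^2}{N^2}\sum_jN_j(N_j-1),\qquad\text{so that}\qquad D\le1+nJq^2h^2 .
\]

Now let $\theta$ be uniform. Given $(\theta,\sigma)$, the units are independent, and each is selected with value $(z_j,y)$ with probability $qf(1+h\theta_jy)(1+h\sigma_jy)/2$. When $\sigma_j=-\theta_j$, this equals $qf(1-h^2)/2$, whatever the value of $\theta_j$. Conditionally on the event $\{\sigma_j=-\theta_j\}$, which has probability $1/2$, the sign $\theta_j$ is therefore fair and independent of the data. Hence $\E\{\widehat m(z_j)-h\theta_j\}^2\ge h^2/2$, and the average risk is at least $Jqh^2/2$.

If $d\ge2$, let $\ell=\lceil(n/D_0)^{1/(d+2)}\rceil$, and let the $z_j$ be the $J=\ell^d$ points of $\{1/\ell,\dots,1\}^d$. Take $q=1/J$ and $h=1/(2\ell)$. The average risk is at least $1/(8\ell^2)\ge(D_0/n)^{2/(d+2)}/32$. If $d=1$, take $J=1$, $z_1=1$, $h=1$, and $q=(D_0/n)^{1/2}/2$. The average risk is at least $(D_0/n)^{1/2}/4$. In both cases $m$ is $1$-Lipschitz on the support and $D\le1+D_0/4\le D_0$.
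\end{proof}

\begin{corollary}\label{c:rate}
Suppose that (A1), (A5), and (A6) hold.
\begin{enumerate}[(a)]
\item If $D\le D_0$, where $2\le D_0=o(n)$, then $k=\lceil D_0^{\bar d/(\bar d+2)}n^{2/(\bar d+2)}\rceil$ gives
\[
\Risk(\hm)=O\big\{(D_0/n)^{2/(\bar d+2)}\big\},
\]
which matches the lower bound of Proposition~\ref{p:lower}.
\item If $k/n\to0$, then for every $d\ge1$ and $\mu$-almost every $x$,
\[
\E\{\hm(x)-m(x)\}^2=O\big\{D^*/k+(k/n)^{2/d}\big\},
\]
with a constant that depends on $x$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{e:int}. For $\mu$-almost every $x$, the ratio $r^d/\mu\{z:\|z-x\|\le r\}$ has a finite limit as $r\to0$ \citep[Theorem~2.12]{mattila}. At such a point, $r_t(x)=O(t^{1/d})$, and (b) follows from \eqref{e:pt}.
\end{proof}

By \eqref{e:order} and Proposition~\ref{p:mass}, the estimator $\tm_\tau$ with Horvitz--Thompson weights and $\tau=(D_0/n)^{\bar d/(\bar d+2)}$ attains the rate in (a) for arbitrary inclusion probabilities. In the setting of \citet{hasler}, $D^*$ is bounded. For $d=1$ and $k=\lceil n^{2/3}\rceil$, part (b) then gives the rate $n^{-2/3}$ in place of $n^{-1/2}$.

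\section{Applications to Sampling Designs}\label{s:ex}

We use Horvitz--Thompson weights and assume (A1) in this section. Statements about rates also assume (A5).

\subsection{Cluster and Multistage Sampling}

Suppose that primary units are selected with nonpositively correlated indicators, for instance by stratified srswor with any number of strata. Suppose also that at most $b$ units are drawn in each selected primary unit, by any method, independently across primary units and of the first stage. Lemma~\ref{l:groups} applies with $c_0=0$. Under (A2), $\hm$ is consistent when $k/b\to\infty$ and $k/n\to0$. Under (A6),
\[
\Risk(\hm)=O\big\{b/k+(k/n)^{2/\bar d}\big\}.
\]
The clusters may be formed using $X$ and $Y$, and $b$ may grow. The condition on $k/b$ is exact.

\begin{corollary}
Select $t\le T/2$ clusters by srswor from $T$ clusters of size $b$, and observe all their units. Then $\hm$ is universally consistent if and only if $k/b\to\infty$ and $k/n\to0$.
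\end{corollary}

\begin{proof}
This is a frame design with $n=tb$ and weights $1/n$. Sufficiency was shown above. Conversely, suppose that (A3) and (A4) hold, and let $J=\lceil n/k\rceil$. Form $\min(J-1,t)$ disjoint cells of $\lfloor T/(2t)\rfloor$ clusters each, and put the other clusters in one last cell. Each of the first cells contains a fraction at least $1/(4t)$ of the population, and is missed by the sample with probability at least $1/2$. Hence $\Gamma(J)\ge\min(J-1,t)/(8t)$. Since $\Gamma(J)\to0$ and $J\to\infty$, we get $b/k\le J/t\to0$.
\end{proof}

\subsection{Proportional to Size Sampling}

Let the sizes $Z_i>0$ be i.i.d.\ with a fixed law of finite mean, and let $\bar Z$ be their population mean. Suppose that $\pi_i\ge\min\{1,nZ_i/(N\bar Z)\}$, as holds when probabilities proportional to size are capped at one in the usual way. For $A\ge1$ we have $u(A)\le\Pr(Z_1<\bar Z/A)$, so (A2) follows from the law of large numbers.

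Poisson, conditional Poisson, and Sampford sampling satisfy $\pi_{ij}\le\pi_i\pi_j$ for $i\neq j$ \citep{bj}. By Lemma~\ref{l:groups} with $b=1$, Stone's conditions (A3) alone imply consistency for these designs. This includes sizes equal to a uniform covariate on $(0,1)$, for which the simulations of \citet{hasler} indicate that (C4) fails.

\subsection{Systematic Sampling}

Let $N=Kn$ with integers $K,n\ge2$, and select every $K$th position after a uniform random start. Consider the union of $\lfloor K/2\rfloor$ of the $K$ possible samples. Its share of the population lies in $[1/3,1/2]$, while its estimated share is $0$ or $1$. Thus $\Gamma(2)\ge2/3$, and by Proposition~\ref{p:iff} no choice of $k$ is universally consistent.

Some assumption on the listing is therefore needed. \citet{iachan} studies means when the listed values form a stationary process. We consider the common practice of sorting the frame by an auxiliary variable.

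\begin{corollary}
Let the triples $(X_i,Y_i,Z_i)$ be i.i.d., with any dependence between the real variable $Z_i$ and $(X_i,Y_i)$. Sort the frame by $Z$, breaking ties at random. Under systematic sampling, $\delta\le(K+1)/n$. Hence $\hm$ is consistent if $k/K\to\infty$ and $k/n\to0$. Under (A5) and for $k\le n$,
\[
\Risk(\hm)\le16\pi\gamma M^2\,\frac{K+1}k+18L^2R^2\Big(\frac kn\Big)^{2/\bar d}.
\]
\end{corollary}

\begin{proof}
Since $\hm=\tm_{k/n}$, it suffices by Proposition~\ref{p:mass} to bound $\delta$. After a randomized probability integral transform, we may assume that $Z$ is uniform on $[0,1]$. Let $\varrho_i$ be the rank of $Z_i$, let $s$ be the random start, and let $\omega$ be a primitive $K$th root of unity. Then $K\one\{i\in S\}-1=\sum_{l=1}^{K-1}\omega^{l(\varrho_i-s)}$. For $|g|\le1$, averaging over $s$ gives
\[
\E_p(\nu_Ng)^2=\sum_{l=1}^{K-1}\Big|\frac1N\sum_{i\in U}\omega^{l\varrho_i}g(X_i,Y_i)\Big|^2 .
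\]
Condition on the triples of units $1$ and $2$, and put $\lambda=|Z_1-Z_2|$. Then $|\varrho_1-\varrho_2|-1$ is binomial with parameters $N-2$ and $\lambda$. The conditional expectation of $\omega^{l(\varrho_1-\varrho_2)}$ therefore has modulus
\[
|1-\lambda+\lambda\omega^l|^{N-2}=\{1-\lambda(1-\lambda)|1-\omega^l|^2\}^{(N-2)/2}\le e^{-a_l\lambda(1-\lambda)},
\]
where $a_l=(N-2)|1-\omega^l|^2/2$. The density of $\lambda$ is $2(1-\lambda)$. By symmetry about $1/2$, the last bound has mean $\int_0^1e^{-a_l\lambda(1-\lambda)}d\lambda\le4/a_l$. Expand the squares and use $\sum_{l=1}^{K-1}|1-\omega^l|^{-2}=(K^2-1)/12$ and $N\ge4$. We obtain
\[
\E(\nu_Ng)^2\le\frac{K-1}N+\frac{N-1}N\cdot\frac8{N-2}\cdot\frac{K^2}{12}\le\frac{K-1+K^2}N .
\]
Finally, $\E(\nu g)^2\le\E(\nu_Ng)^2+1/N\le(K+1)/n$, because $\E_p\nu_Ng=0$.
\end{proof}

\section{Closing Remarks}\label{s:end}

The behavior of the survey-weighted $k$-NN regressor can be read from the behavior of the design on linear statistics. Frequency tables with $\lceil n/k\rceil$ cells decide universal consistency, and means of bounded variables decide the minimax rate.

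Both converse results concern worst cases. Necessity in Proposition~\ref{p:iff} refers to all listings, and Proposition~\ref{p:lower} refers to the class of designs with a given design effect. A particular design with a favorable listing can do better, as systematic sampling shows. We have kept the assumption of a bounded response, and we have not addressed the data-driven choice of $k$ raised by \citet{hasler}.

\appendix
\section*{Appendix: Lemmas~\ref{l:geo} to~\ref{l:local} and Proposition~\ref{p:nec}}

The first lemma adapts the cone argument of \citet{stone}, and standard facts on nearest neighbor radii and local averages \citep{bd}, to balls of fixed mass.

\begin{lemma}\label{l:geo}
Let $0<t\le1$.
\begin{enumerate}[(a)]
\item There is a constant $\gamma$, depending only on $d$, such that $\int\phi_{x,t}(z)\,\mu(dx)\le\gamma t$ for all $z\in\R^d$.
\item If the support of $\mu$ has diameter at most $R$, then $\int r_t^2\,d\mu\le9R^2t^{2/\bar d}$.
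\item For $h\in L^1(\mu)$, the function $x\mapsto\mu(h\phi_{x,t})/t$ converges to $h$ in $L^1(\mu)$ as $t\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cover $\R^d\setminus\{z\}$ by $\gamma-1$ cones with apex $z$, in each of which any two directions make an angle smaller than $\pi/3$. If $x$ and $x'$ lie in one cone and $0<\|x'-z\|\le\|x-z\|$, then $\|x-x'\|<\|x-z\|$. Let $C$ be the set of $x\ne z$ in this cone with $\phi_{x,t}(z)>0$. For $x\in C$, the ball $\phi_{x,t}$ equals one on $\{x'\in C:\|x'-z\|\le\|x-z\|\}$, so this set has mass at most $t$. As $C$ is an increasing union of a sequence of such sets, $\mu(C)\le t$. The point $x=z$ contributes $\phi_{z,t}(z)\mu\{z\}\le t$.

(b) The function $r_t$ is $1$-Lipschitz on $\R^d$ and at most $R$ on the support. If $\|z-x\|<r_t(x)/2$, then $\|z-x\|<r_t(z)$. Hence $\mu\{x:\|z-x\|<r_t(x)/2\}\le t$ for every $z$. This mass vanishes unless $z$ is within distance $3R/2$ of a fixed point of the support. Integrating over $z$ with respect to Lebesgue measure gives $\int(r_t/2)^dd\mu\le(3R/2)^dt$. Conclude by Jensen's inequality if $d\ge2$, and by $r_t^2\le Rr_t$ if $d=1$.

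(c) By (a), the averaging operator has norm at most $\gamma$ on $L^1(\mu)$. The convergence holds for bounded continuous $h$, since $r_t(x)\to0$ on the support. Such functions are dense in $L^1(\mu)$.
\end{proof}

The next lemma is a form of the little Grothendieck inequality; see \citet[Section~5]{pisier}. We include the classical Gaussian proof.

\begin{lemma}\label{l:groth}
Let $\Lambda$ be a random finite signed measure such that $\E(\Lambda g)^2\le\beta$ for all measurable $g$ with $|g|\le1$. If $f_x(z)$ is nonrandom, bounded, and jointly measurable, then
\[
\int\E(\Lambda f_x)^2\mu(dx)\le\frac\pi2\,\beta\,\sup_z\int f_x(z)^2\mu(dx).
\]
\end{lemma}

\begin{proof}
By homogeneity, assume that the supremum is at most one. Let $(e_j)$ be an orthonormal basis of $L^2(\mu)$, and put $h_j(z)=\int f_x(z)e_j(x)\mu(dx)$. By the theorems of Parseval and Fubini, $\sum_jh_j(z)^2\le1$ and $\int(\Lambda f_x)^2\mu(dx)=\sum_j(\Lambda h_j)^2$.

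Fix $q$, write $h=(h_1,\dots,h_q)$, and let $G$ be an independent standard Gaussian vector in $\R^q$. The function $g_G(z)=\|h(z)\|\operatorname{sign}\langle G,h(z)\rangle$ is bounded by one, and $\E_G\{G_jg_G(z)\}=(2/\pi)^{1/2}h_j(z)$. Bessel's inequality gives $(2/\pi)\sum_{j\le q}(\Lambda h_j)^2\le\E_G(\Lambda g_G)^2$. The right-hand side has expectation at most $\beta$, and $q$ is arbitrary.
\end{proof}

\begin{lemma}\label{l:comp}
Assume (A1). Either let $Q=P$, $c\equiv1$, and $\kappa=1$, or let $Q=P_N$ and $c\in[\kappa^{-1},\kappa]^N$. Let $\phi$ be a ball at $x$ with $Q(c\phi)=\tau>0$, and put $m^*=Q(y\phi)/Q\phi$. Let $\psi$ be the ball at $x$ of mass $\tau$ for the measure that gives weight $w_ic_i$ to $X_i$, $i\in S$. Then
\[
\tau\Big|\frac{\hP(y\psi)}{\hP\psi}-m^*\Big|\le\kappa\big|(\hP-Q)\{(y-m^*)\phi\}\big|+2M\kappa^2\big|(\hP-Q)(c\phi)\big| .
\]
\end{lemma}

\begin{proof}
Let $\alpha=\tau-\hP(c\psi)\ge0$. We claim that
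\begin{equation}\label{e:shell}
\hP(c|\psi-\phi|)+\alpha=|(\hP-Q)(c\phi)| .
\end{equation}
If $\alpha=0$, this holds because $\psi-\phi$ has constant sign. If $\alpha>0$, then $\psi=1\ge\phi$, and both sides equal $\tau-\hP(c\phi)$.

Let $\Delta=|\hP(y\psi)/\hP\psi-m^*|\le2M$. Since $\hP(c\psi)\le\kappa\hP\psi$,
\[
\tau\Delta=\hP(c\psi)\Delta+\alpha\Delta\le\kappa|\hP\{(y-m^*)\psi\}|+2M\alpha .
\]
Since $Q\{(y-m^*)\phi\}=0$ and $\kappa c\ge1$,
\[
|\hP\{(y-m^*)\psi\}|\le|(\hP-Q)\{(y-m^*)\phi\}|+2M\kappa\,\hP(c|\psi-\phi|).
\]
Combine these two inequalities with \eqref{e:shell}.
\end{proof}

\begin{lemma}\label{l:local}
Assume (A3) and (A4), and let $\tau=k/n$. For every fixed $s>0$ and every bounded measurable $g$,
\[
\int\E|\nu(g\phi_{x,s\tau})|\,\mu(dx)=o(\tau).
\]
\end{lemma}

\begin{proof}
We may assume that $0\le g\le1$ and $t=s\tau\le1$. We have $\E|(P_N-P)(g\phi_{x,t})|\le(t/N)^{1/2}=o(\tau)$, because $N\tau\ge k\to\infty$. It remains to treat $\nu_N$.

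Let $J=\lceil1/\tau\rceil$, and draw $x_1,\dots,x_{J-1}$ independently from $\mu$, independently of $(\F,S)$. Put $\Phi_i=\sum_{j<J}\phi_{x_j,t}(X_i)$. Given $(\F,S)$, this is a sum of independent variables in $[0,1]$, with total mean at most $\gamma s$ by Lemma~\ref{l:geo}(a). Its conditional second moment is thus at most $C=\gamma s+\gamma^2s^2$. For $B>0$, set
\[
f_{ij}=B^{-1}g(X_i,Y_i)\,\phi_{x_j,t}(X_i)\,\one\{\Phi_i\le B\}.
\]
These numbers are nonnegative, and $\sum_{j<J}f_{ij}\le1$. Assign unit $i$ to cell $j<J$ with probability $f_{ij}$, and to cell $J$ otherwise. Given $\F$, this random partition is independent of $S$. Jensen's inequality therefore gives $\E\sum_{j<J}|\nu_Nf_{\cdot j}|\le\Gamma(J)$. Using also $\E\hP(U)\le1+\Gamma(J)$, we get
\begin{align*}
(J-1)\int\E|\nu_N(g\phi_{x,t})|\,\mu(dx)&\le B\,\Gamma(J)+\E(\hP+P_N)(\Phi\one\{\Phi>B\})\\
&\le B\,\Gamma(J)+\{2+\Gamma(J)\}C/B .
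\end{align*}
Let $v\to\infty$ and then $B\to\infty$, and note that $(J-1)\tau\to1$.
\end{proof}

\begin{proposition}\label{p:nec}
Consider frame designs that satisfy (A2). If $\hm$ is universally consistent, then (A3) and (A4) hold.
\end{proposition}

For (A4), we list half of the units so that their covariates reveal the cells of a given table, and spread the other half evenly. The two halves have opposite responses locally. A cell that is underrepresented in the sample then produces an error in $\hm$.

\begin{proof}
We take $X$ uniform on $[0,1]$, viewed as a segment of $\R^d$. Indices refer to positions on the frame. Let $P_0$ be the law under which $Y$ is a fair sign independent of $X$, so that $m=0$.

\emph{Step 1: Condition (A3).} Use the identity listing. Under $P_0$, $\hm(x)$ is a convex combination of at most $k$ independent signs, with coefficients independent of the signs. Hence $\Risk(\hm)\ge1/k$, and $k\to\infty$.

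Next let $Y=\one\{X\le q\}$. Given $S$ and the set of positions that are neighbors of $x$, the values at these positions are exchangeable. The weighted and unweighted averages over the neighbors thus have the same expectation, and
\[
\E\hm(x)\le\E\frac{q|S|}{\min(k,|S|)}\le q\Big(1+\frac nk\Big).
\]
If $n/k\le C$ along a subsequence, the choice $q=1/(2+2C)$ gives $\Risk(\hm)\ge q/4$ along it. Hence $\tau=k/n\to0$.

\emph{Step 2: Reduction to blocks.} Let $J=\lceil1/\tau\rceil$, and let $C_1,\dots,C_J$ attain $\Gamma(J)$. Fix $\eta\in(0,1)$ and put $s=\lfloor\eta\tau N\rfloor$, which tends to infinity. Take $v$ so large that $J\le2/\tau$ and $s\ge\eta\tau N/2$. Order the positions so that each cell is consecutive, and cut them into consecutive blocks $U_1,\dots,U_H$ with sizes in $[s,2s)$. Then $H\le2/(\eta\tau)$. At most $J$ blocks meet more than one cell, and together they hold a fraction at most $4\eta$ of the positions. Write $a^-=\max(-a,0)$. Since $\nu_N(U)=0$, and $\nu_N(C)^-\le|C|/N$ for every set $C$,
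\begin{equation}\label{e:blocks}
\Gamma(J)=2\,\E\sum_j\nu_N(C_j)^-\le2\,\E\sum_l\nu_N(U_l)^-+8\eta .
\end{equation}

\emph{Step 3: The listing.} Split $[0,1]$ into intervals $I_l$ of lengths $|I_l|=|U_l|/N\in[\eta\tau/2,2\eta\tau]$. Let $l(x)$ be the index of the interval that contains $x$. Let $(X'_i,Y'_i)$, $i\le N$, be i.i.d.\ with law $P_0$. Draw independent fair signs $\sigma_1,\dots,\sigma_H$, and set $e_i=\sigma_{l(X'_i)}Y'_i$. The variables $X'_i$, $e_i$, and $\sigma_l$ are mutually independent.

A unit with $e_i=-1$ stays in position $i$. The other units are permuted among their positions as follows. Let $N'_l$ be the number of positions $i\in U_l$ with $e_i=1$. Let $N''_l$ be the number of units with $e_i=1$ and $X'_i\in I_l$. Choose $\min(N'_l,N''_l)$ of these positions uniformly at random, and fill them with such units. Call the remaining positions with $e_i=1$ \emph{unmatched}, and fill them with the remaining units. All other choices are made in order of index.

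Position $i$ now holds a pair $(X_i,Y_i)$ with $Y_i=\sigma_{l(X_i)}e_i$, and $\sigma$ is independent of $\big(S,(X_i,e_i)_{i\le N}\big)$. Both $N'_l$ and $N''_l$ are binomial with mean $|U_l|/2$. By symmetry, each position in $U_l$ is unmatched with probability at most $\E|N'_l-N''_l|/|U_l|\le2/\sqrt s$.

Define
\[
T_l=\sum_{i\in S}w_ie_i\one\{X_i\in I_l\},\qquad
\zeta_{il}=\one\{e_i=1,\ i\in U_l\}-\one\{e_i=-1,\ X'_i\in I_l\}.
\]
Unless position $i$ is unmatched, $e_i\one\{X_i\in I_l\}=\zeta_{il}$ for all $l$. The vectors $(\zeta_{il})_l$ are independent of one another and of $S$, and each has a single nonzero entry, equal to $\pm1$. Moreover, $\sum_{i\in S}w_i\E\zeta_{il}=\nu_N(U_l)/2$, because the weights sum to one. For every $A>0$, it follows that
\[
\E\sum_l\Big|T_l-\frac{\nu_N(U_l)}2\Big|\le\frac4{\sqrt s}+2u(A)+\Big(\frac{HA}n\Big)^{1/2}.
\]
The first term is the cost of replacing $e_i\one\{X_i\in I_l\}$ by $\zeta_{il}$. The second bounds the centered sum over heavy units. The third bounds the centered sum over light units, by the Cauchy--Schwarz inequality and $\sum_{\rm light}w_i^2\le A/n$. Since $H/n\le2/(\eta k)\to0$, Condition (A2) gives
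\begin{equation}\label{e:T}
\E\sum_l|T_l-\nu_N(U_l)/2|\to0 .
\end{equation}

\emph{Step 4: Size of the neighborhoods.} Let $x$ be uniform on $[0,1]$ and independent of everything else. Let $\rho$ be the radius of $\psi_x$, and let $G=\{\rho>2\eta\tau\}$. On $G$, we have $\psi_x=1$ on $I_{l(x)}$. The expected number of sampled points within distance $2\eta\tau$ of $x$ is at most $4\eta k$, so $\Pr(G^c)\le4\eta$.

We claim that $\hP\psi_x/\tau$ is bounded in probability. If the heavy units have total weight at most $1/2$, then $|S|\ge n/(2A)$. Hence $\Pr\{|S|<n/(2A)\}\le2u(A)$. Take $v$ so large that $8A\tau\le1$. Given $S$ and $x$, the number of sampled positions with $e_i=-1$ and $|X_i-x|\le8A\tau$ is binomial with mean at least $4A\tau|S|$. This mean is at least $2k$ when $|S|\ge n/(2A)$. By Chebyshev's inequality, $\Pr(\rho>8A\tau)\le2u(A)+2/k$. The total weight within distance $8A\tau$ of $x$ has expectation at most $16A\tau$. The claim follows from Markov's inequality and (A2).

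\emph{Step 5: Conclusion.} We have
\[
\hm(x)=\sum_l\sigma_l\,\frac{\sum_{i\in S}w_ie_i\psi_x(X_i)\one\{X_i\in I_l\}}{\hP\psi_x},
\]
with coefficients independent of $\sigma$. Average the square over $\sigma$ and keep only the term $l=l(x)$. This gives
\[
\Risk(\hm)\ge\E\big\{\one_G\,(T_{l(x)}/\hP\psi_x)^2\big\}.
\]
The left-hand side tends to zero by universal consistency. By Step 4 and $|I_l|\ge\eta\tau/2$, it follows that $\one_GT_{l(x)}/|I_{l(x)}|\to0$ in probability.

Put $V=\nu_N(U_{l(x)})/|I_{l(x)}|$. Relation \eqref{e:T} says that $T_{l(x)}/|I_{l(x)}|-V/2\to0$ in mean, so $\one_GV\to0$ in probability. As $0\le V^-\le1$,
\[
\E\sum_l\nu_N(U_l)^-=\E V^-\le\Pr(G^c)+o(1)\le4\eta+o(1).
\]
By \eqref{e:blocks}, $\limsup_v\Gamma(J)\le16\eta$. Since $\eta$ is arbitrary, (A4) holds.
\end{proof}

\end{document}
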